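\documentclass[10pt,journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}{\par\noindent{\it Proof: }}{\hspace*{\fill}\rule{1.5ex}{1.5ex}\par\smallskip}
\newcommand{\re}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Fam}{\mathfrak{G}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\med}{med}

\begin{document}
\title{\LARGE\bf Finite-time Coupling Replaces Expansion:
Almost-everywhere Consensus with Unknown Nonlinear Dynamics,
Random Transient Faults, and Designed Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper identifies a task that finite-time consensus algorithms can
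perform and asymptotic ones cannot, whatever their fixed gain. Identical
noise-free agents with unknown Lipschitz dynamics in $\re^m$ attract one
another with strength $\beta\omega(s)$ at distance $s$. On every time
interval each agent, with a small probability $\epsilon$, moves
arbitrarily. Suppose that $1/\omega$ is integrable over the range of the
disagreements, so that two coupled agents meet in finite time. We show that
every large connected graph then admits a switching schedule under which,
with high probability and from any initial state, all but a small fraction
of the agents lie exactly on one trajectory of the unknown dynamics. The
schedule is computed offline, uses a common clock, and has links of at most
$28$ hops. Neither $\beta$ nor the admissible $\epsilon$ depends on the
graph. For horizons polynomial in the number of agents, the settling time is
at most the diameter times a polylogarithmic factor. Conversely, suppose
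that $1/\omega$ is not integrable at zero. Then on a family of
bounded-degree graphs even approximate consensus can be maintained by
attractive coupling of fixed gain and range only if the family is
concentrated, a weak form of expansion that fails for paths, grids, and
trees. This holds for every $\epsilon>0$, even if all faults are detected.
For bounded disagreements, concentration is also sufficient.
\end{abstract}

\section{Introduction}

Consensus algorithms drive a group of agents to a common state by local
interaction \cite{SaberMurray04,RenBeard05}. Linear algorithms do so
asymptotically. Couplings that are not Lipschitz at zero disagreement can do
so in finite time. In \cite{Cortes06}, this is achieved with discontinuous
gradient flows. In \cite{HuiHaddadBhat08,WangXiao10}, it is achieved with
continuous fractional powers. The usual arguments for such designs are
speed and disturbance rejection \cite{BhatBernstein00,Polyakov12}. On a
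given network, however, a linear algorithm with a large gain is also fast
and accurate. It is therefore natural to look for a task on which the two
kinds of algorithm differ qualitatively.

Agents with inherent dynamics are a good place to look, because unstable
dynamics magnify any error that the coupling leaves behind. In
\cite{WuChua95,PecoraCarroll98,YuChenCao11}, such agents are synchronized by
linear coupling whose required strength depends on the graph. In
\cite{CaoRen13}, which is the starting point of this paper, Cao and Ren
combine unknown Lipschitz dynamics, finite-time coupling, and directed
switching graphs. Their gain condition grows with the number of agents,
their dynamics act separately on each coordinate, and their agents never
fail.

In a large network, some agents are failing at every moment. In
\cite{Bamieh12}, local linear feedback is shown to lose coherence under
noise on large low-dimensional lattices. In \cite{Bohr87}, it is argued on
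physical grounds that short-range interactions do not sustain spatially
uniform chaos. Resilient consensus algorithms
\cite{LeBlanc13,Usevitch20,WangIshii22} discard extreme values. They bound
the number of faulty agents in the network or in each neighborhood, and such
bounds are violated in a large bounded-degree network with a constant fault
rate. For bounded degrees, \cite{Dwork88} introduces \emph{almost-everywhere}
agreement, in which a small fraction of the agents may be left out. In
\cite{Doerr11}, a median-of-three rule achieves this on the complete graph.

Constant fault rates are the subject of the threshold theorems for reliable
computation that began with \cite{vonNeumann56}. In \cite{Toom80}, a
majority rule stores a bit on a noisy planar lattice. In \cite{Gacs90}, a
variant of that rule is studied as a means of reaching agreement. In
\cite{Tsirelson78}, a bit is stored on a line by a hierarchical rule that
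varies in space and time, and in \cite{Gacs01} by a homogeneous rule.
Recursive simulation also underlies quantum fault tolerance
\cite{AharonovBenOr08,AGP06,Dunnweber26}. These works protect a stored
symbol or the state of a prescribed computation. Here the object to be
protected is a point of $\re^m$ that is carried by an unknown and possibly
chaotic flow, and on which the agents do not initially agree.

This paper determines which coupling laws can protect such a trajectory with
a gain independent of the size of the network. Let $\omega(s)$ be the
strength of attraction at distance $s$. For any infinite family of connected
bounded-degree graphs and bounded disagreements, we prove that consensus can
be made to tolerate a positive rate of random transient faults if and only
if
\[
\int_0^1\frac{ds}{\omega(s)}<\infty
\quad\text{or the family is concentrated}
\]
(Corollary~\ref{co:dichotomy}). The first alternative is precisely
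finite-time convergence. The second is a weak form of expansion. Under the
first alternative more is true (Theorem~\ref{th:main}): almost all agents
agree \emph{exactly}, on every large connected graph, in every dimension,
and from every initial state. If both alternatives fail, the faults can
split the network within a time independent of its size, for the scalar
dynamics $\dot r=\gamma\sin r$ (Theorem~\ref{th:nogo}).

The agents are assumed identical and, apart from the faults, free of noise.
The positive result uses a common clock and a switching schedule that is
designed offline from the graph, with links of bounded length. Its fault
threshold is extremely small. The negative result covers all attractive
couplings of bounded range and gain, however their weights are chosen. The
recursion in the positive result is borrowed from
\cite{Tsirelson78,AharonovBenOr08,AGP06}. We adapt it to arbitrary trees and
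to values for which only an unknown, time-varying majority operation is
available.

Section~\ref{sec:pre} states the problem. Section~\ref{sec:tool} develops
the discrete tool, and Section~\ref{sec:main} applies it to finite-time
coupling. Section~\ref{sec:converse} treats all other coupling laws.
Section~\ref{sec:example} gives an example, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Problem Statement}\label{sec:pre}

\subsection{Notations}
The Euclidean norm is $\norm{\cdot}$, and $|S|$ is the cardinality of $S$. A
random set $F$ is \emph{$\epsilon$-sparse} if
$\Prob(S\subseteq F)\le\epsilon^{|S|}$ for every finite set $S$. A
\emph{majority operation} on a set $X$ is a map $\mu:X^3\to X$ with
\[
\mu(x,x,y)=\mu(x,y,x)=\mu(y,x,x)=x .
\]
For $x_1,x_2,x_3\in\re^m$, the \emph{medoid} $\med(x_1,x_2,x_3)$ is the
first $x_l$ that minimizes $\sum_j\norm{x_l-x_j}$. It is a majority
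operation, and for $m=1$ it is the median. We use without comment that a
maximum of finitely many absolutely continuous functions is absolutely
continuous, and that at almost every time its derivative equals that of each
function attaining it.

\subsection{Graph Theory Notions}
The network is a connected undirected graph $\Gcal$ on $n$ agents, with hop
distance $\dist$ and balls $\Bcal(i,R)$. If its degrees are at most
$\Delta\ge2$, then $|\Bcal(i,R)|\le\Delta^{R+1}$. A \emph{ternary tree} is a
finite rooted tree in which every vertex has at most three children. Its
height is $h(\Gamma)$. The set $N[v]$ consists of $v$ and its neighbors, so
$|N[v]|\le5$.

A family $\Fam$ of graphs is \emph{concentrated} if for every $\delta>0$
there is an $R$ such that, in each member of $\Fam$, any two sets of at
least $\delta n$ vertices are within distance $R$ of each other. This notion
comes from the concentration of measure \cite{GromovMilman83}, and such
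families are studied in \cite{LNSZ21} as asymptotic expanders. Expanders are
concentrated. Infinite families of paths, grids, or bounded-degree trees are
not.

\subsection{Problem Statement}
The agents have states $r_i\in\re^m$ and dynamics
\begin{equation}\label{eq:agent}
\dot r_i=\phi(t,r_i)+u_i,\qquad i=1,\ldots,n.
\end{equation}
The continuous function $\phi$ is unknown, apart from a constant $\gamma>0$
such that
\begin{equation}\label{eq:lip}
\norm{\phi(t,x)-\phi(t,y)}\le\gamma\norm{x-y}.
\end{equation}
It may mix the coordinates in any way.

Fix $\tau>0$, put $t_k=k\tau$, and call $[t_{k-1},t_k)$ \emph{interval $k$}.
The \emph{fault set} $F$ is a random set of pairs $(i,k)$. If $(i,k)\in F$,
then on interval $k$ agent $i$ ignores \eqref{eq:agent} and moves along an
arbitrary absolutely continuous path. Afterwards it resumes from wherever it
is. The faulty motions may be coordinated and may depend on all of $F$.
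Independent faults of probability $\epsilon$ give an $\epsilon$-sparse fault
set. A \emph{trajectory} is an absolutely continuous motion of all the
agents in which the nonfaulty ones obey \eqref{eq:agent} almost everywhere.
Its \emph{spread} is $\sup_{i,j,t}\norm{r_i(t)-r_j(t)}$, and its
disagreement is measured by
\[
V(t)=\frac1{2n^2}\sum_{i,j}\norm{r_i(t)-r_j(t)}^2 .
\]

A \emph{coupling law} is a continuous nondecreasing function $\omega$ on
$[0,\infty)$ with $\omega(0)=0$ and $\omega(s)>0$ for $s>0$. Put
\[
\psi(x)=\omega(\norm x)\frac{x}{\norm x},\quad \psi(0)=0,\quad
I(D)=\int_0^D\frac{ds}{\omega(s)} .
\]
The solutions of $\dot x=-\psi(x)$ reach zero in finite time if and only if
$I(1)<\infty$. An algorithm of \emph{gain} $\beta$ and \emph{range} $\rho$
has the form
\begin{equation}\label{eq:class}
u_i=\beta\sum_{j\in\Bcal(i,\rho)}a_{ij}(t)\,\psi(r_j-r_i),
\end{equation}
where $a_{ij}\ge0$ and $\sum_ja_{ij}\le1$. The weights may be produced by
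any rule for which trajectories exist. On bounded-degree graphs, this class
contains linear consensus, its versions that discard extreme neighbors, and
the scalar algorithm of \cite{CaoRen13}.

Our positive result uses a special case of \eqref{eq:class}. A
\emph{schedule} of range $\rho$ declares each agent active or passive on
each interval. It also gives every active agent an ordered list of three
passive agents within distance $\rho$, with repetitions allowed. At the
start of the interval, an active agent $i$ selects the first listed agent
$s(i)$ whose state is the medoid of the three states. The inputs on that
interval are
\begin{equation}\label{eq:alg}
u_i=\begin{cases}
\beta\,\psi(r_{s(i)}-r_i),& i\text{ active},\\
0,& i\text{ passive}.
\end{cases}
\end{equation}
Only relative states are measured, and no messages are sent. The schedule
and the clock are not subject to faults.

\begin{remark}
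Under \eqref{eq:alg}, the directed interaction graph is at each time a
disjoint union of stars, so it can be connected only jointly over time. An
example in \cite{CaoRen13} shows that finite-time coupling can fail under
joint connectivity. The order in which the links appear must therefore be
designed.
\end{remark}

\section{A Reliability Tool by Recursive Simulation}\label{sec:tool}

In this section, we show that a faulty discrete machine on a tree can
simulate a machine of the same kind whose faults are much rarer.

The vertices of a ternary tree $\Gamma$ are called \emph{cells}. A
\emph{program} assigns to each cell $v$ and each step $k\ge1$ three
\emph{arguments} $v_1,v_2,v_3\in N[v]$. Let
$F\subseteq\Gamma\times\{0,1,\ldots\}$. An \emph{execution with fault set
$F$} consists of a set $X$, majority operations $\mu_1,\mu_2,\ldots$ on $X$,
and values $\xi_v(k)\in X$ such that
\begin{equation}\label{eq:machine}
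\xi_v(k)=\mu_k\big(\xi_{v_1}(k-1),\xi_{v_2}(k-1),\xi_{v_3}(k-1)\big)
\end{equation}
whenever $k\ge1$ and $(v,k)\notin F$. With three equal arguments, a cell
keeps its value or copies a neighbor. The execution \emph{starts at $w$} if
$\xi_v(0)=w$ whenever $(v,0)\notin F$. For a given $w\in X$, write
\[
W(k)=|\{v:\xi_v(k)\ne w\}|,
\]
and let $f(k)$ be the largest number of faults at any one of the times
$0,\ldots,k$.

Two elementary lemmas are needed.

\begin{lemma}\label{lem:tree}
(a) Let a rooted tree have height $h$ and at most $b\ge1$ children per
vertex. There is a ternary tree on the same vertices, of height at most
$(1+\log_2b)h$, whose edges join vertices at distance at most two in the
original tree.

(b) A ternary tree $\Gamma$ with at least $Q$ vertices can be partitioned
into connected parts of sizes between $Q$ and $4Q-3$. The parts are the
vertices of a ternary tree $\Gamma^*$ with
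$h(\Gamma^*)\le(1+\log_2(12Q))h(\Gamma)$. Vertices in equal or
$\Gamma^*$-adjacent parts are at distance at most $12Q-10$ in $\Gamma$.
\end{lemma}
\begin{pf}
(a) Arrange the children of each vertex in a balanced binary tree, and hang
that tree below the vertex.

(b) While at least $Q$ vertices remain, remove a deepest vertex that has at
least $Q$ remaining descendants, itself included, together with these
descendants. The removed part has at most $3Q-2$ vertices. Add the final
remainder to the last part removed. Contracting the parts gives a tree of
height at most $h(\Gamma)$ with at most $12Q$ children per vertex. Apply (a)
to it. A path between $\Gamma^*$-adjacent parts meets at most three parts.
\end{pf}

\begin{lemma}\label{lem:sparse}
Let $F$ be $\epsilon$-sparse with $\epsilon\le1$.

(a) Let the sets $A_z$ have at most $a$ elements each, and let no element
belong to more than $b$ of them. Then $\{z:A_z\cap F\neq\varnothing\}$ is
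$a\epsilon^{1/b}$-sparse.

(b) If $|A|\le n$ and $\epsilon\le\kappa e^{-2}$, then
$\Prob(|A\cap F|\ge\kappa n)\le e^{-\kappa n}$.
\end{lemma}
\begin{pf}
(a) There are at most $a^{|S|}$ ways to choose one element of $A_z$ for each
$z\in S$, and each choice contains at least $|S|/b$ distinct elements.
(b) With $l=\lceil\kappa n\rceil$, the probability is at most
$\binom nl\epsilon^l\le(en\epsilon/l)^l\le e^{-l}$.
\end{pf}

\begin{theorem}\label{th:tool}
There are absolute integer constants $2\le U\le\Lambda$ with the following
property. For every ternary tree $\Gamma$ with $|\Gamma|\ge\Lambda$ there is
a ternary tree $\Gamma^*$ with
\[
|\Gamma|/\Lambda\le|\Gamma^*|\le|\Gamma|,\qquad
h(\Gamma^*)\le\Lambda h(\Gamma).
\]
For every program $P^*$ on $\Gamma^*$, there are a program $P$ on $\Gamma$
and a map $F\mapsto F^*$ of fault sets such that:
\begin{itemize}
\item[1.] Every execution $\xi$ of $P$ with fault set $F$ yields an
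execution $\xi^*$ of $P^*$ with fault set $F^*$. If $\xi$ starts at $w$, so
does $\xi^*$.
\item[2.] If $F$ is $\epsilon$-sparse and $\Lambda\epsilon\le1$, then $F^*$
is $\Lambda\epsilon^2$-sparse.
\item[3.] For every $w$ and every $s\ge U$,
\[
W(s)\le\Lambda\big[W^*(\lfloor s/U\rfloor-1)+f(s)\big],
\]
where $W^*$ refers to $\xi^*$. If $\xi$ starts at $w$, then also
$W(s)\le\Lambda f(s)$ for $s<U$.
\end{itemize}
\end{theorem}
\begin{pf}
\textit{Step 1: Blocks and units.}
Let $q=3^6$ and $Q=4q(3q+1)$. We will take $\Lambda\ge4Q$.
Lemma~\ref{lem:tree}(b) partitions $\Gamma$ into \emph{blocks} of between
$Q$ and $4Q$ cells and provides $\Gamma^*$. The same lemma partitions each
block into connected \emph{units} of between $3q+1$ and $4(3q+1)$ cells.
Every block has at least $q$ units. Designate $q$ of them as its
\emph{voters}.

Think of each cell as the home of a \emph{register}, owned by the unit of
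that cell. Two adjacent cells can swap their values in one step, and we then
regard the two registers as having changed places. A fault at $(v,s)$ alters
only the register that occupies $v$ after step $s$. We \emph{charge} $(v,s)$
to the unit that owns this register, and to its block. In each unit,
designate one output register and $3q$ other registers as inputs.

\textit{Step 2: The program.}
In a \emph{round}, each block $B$ has three arguments
$B_1,B_2,B_3\in N[B]$, and all units perform three tasks.

First, each unit of $B$ copies into its inputs the outputs of the voters of
$B_1$, $B_2$, and $B_3$, in a fixed order. To make one copy, the source
register is swapped along a path of length less than $12Q$ until it is next
to the target, is copied, and is swapped back. All registers then are home
again. Each register is the target of at most one copy, so each path meets
a bounded number of others. By greedy coloring, the copies split into a
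bounded number of groups with disjoint paths, and the groups are run in
turn.

Second, each unit evaluates the complete ternary formula of depth seven
whose leaves are its $3q=3^7$ inputs. The three subformulas below the root
belong to $B_1$, $B_2$, and $B_3$. To evaluate one gate, the unit uses swaps
to place the three operands on a path of three of its cells, applies
\eqref{eq:machine} at the middle cell, and undoes the swaps.

Third, each unit copies the result into all of its registers.

Each task takes a number of steps bounded by an absolute constant. We insert
idle steps so that every task has a fixed length and corresponding gates are
evaluated \emph{at the same step in all units}. Thus all units use the same
majority operation at corresponding gates.

An \emph{epoch} consists of $21$ rounds. Let $U$ be its length, so that
epoch $k\ge0$ consists of the steps $kU+1,\ldots,(k+1)U$. We count time $0$
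as part of epoch $0$. In the first round of epoch $k\ge1$, the arguments of
$B$ are those prescribed by $P^*$ at step $k$. In all other rounds they are
$(B,B,B)$. This defines $P$.

Call $(B,k)$ \emph{overloaded} if at least $20$ faults of epoch $k$ are
charged to $B$. Put $(B,k)$ in $F^*$ if some block of $N[B]$ is overloaded
in epoch $k$ or in epoch $k-1$.

\textit{Step 3: Proof of Statement 1.}
Between rounds, say that a block \emph{holds} $x$ if all but at most $19$ of
its voters have output $x$. A block holds at most one value. We use two
observations.

(i) Suppose that each $B_l$ holds $x_l$ before a round, and that none of
$B,B_1,B_2,B_3$ is overloaded in the current epoch. Then after the round $B$
holds $\mu(x_1,x_2,x_3)$, where $\mu$ is the operation at the root gate.
Indeed, consider a unit of $B$ that is charged no fault in this round. At
most $19+19$ of its inputs from $B_l$ differ from $x_l$. A gate can return a
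value other than $x_l$ only if at least two of its operands differ from
$x_l$. A formula of depth six can therefore do so only if at least
$2^6>38$ leaves differ from $x_l$. So the unit computes
$\mu(x_1,x_2,x_3)$. At most $19$ units of $B$ are charged a fault.

(ii) If no fault is charged to $B$ in a round with arguments $(B,B,B)$, then
all cells of $B$ are equal afterwards, whatever they contained before. The
reason is that all its units receive the same inputs and apply the same
operations.

If $(B,k)$ is not overloaded, then (ii) applies to one of the last $20$
rounds of epoch $k$, and (i) applies to all later rounds of the epoch. Hence
$B$ holds a value at the end of the epoch. Define $\xi_B^*(k)$ as the value
held by $B$ at time $(k+1)U$, and arbitrarily if there is none. Let
$\mu_k^*$ be the operation at the root gate of the first round of epoch $k$.
If $k\ge1$ and $(B,k)\notin F^*$, the argument blocks hold their values
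$\xi^*_{B_l}(k-1)$ when epoch $k$ begins. Applying (i) to its $21$ rounds
gives \eqref{eq:machine} for $\xi^*$. If $\xi$ starts at $w$ and
$(B,0)\notin F^*$, then $B$ holds $w$ at time $0$, and (i) gives
$\xi_B^*(0)=w$.

\textit{Step 4: Proof of Statement 2.}
The pairs $(v,s)$ of epoch $k$ that are charged to $B$ form a set of size at
most $M=4Q(U+1)$. These sets are determined by $P$ and are disjoint for
distinct $(B,k)$. A union bound shows that the set of overloaded pairs is
$(M\epsilon)^{20}$-sparse. By Lemma~\ref{lem:sparse}(a) with $a=b=10$, the
set $F^*$ is $10M^2\epsilon^2$-sparse when $M\epsilon\le1$.

\textit{Step 5: Proof of Statement 3.}
Let $k=\lfloor s/U\rfloor$. Since $W(s')\le5W(s'-1)+f(s)$ for
$1\le s'\le s$, we have
\[
W(s)\le5^U\big[W(kU)+f(s)\big].
\]
If $k=0$ and $\xi$ starts at $w$, then $W(0)\le f(s)$. Let $k\ge1$. By (ii),
a block $B$ that is charged no fault in epoch $k-1$ has all its cells equal
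to $\xi^*_B(k-1)$ at time $kU$. Therefore
\[
W(kU)\le4Q\big[W^*(k-1)+(U+1)f(s)\big].
\]
All the assertions now hold with $\Lambda=10M^25^U$.
\end{pf}

\begin{remark}
Observations (i) and (ii) are the analogues of the conditions imposed on
error correction in \cite{AGP06}. Observation (ii) needs no order on $X$ and
no knowledge of $\mu_k$ on distinct arguments. This matters below, because
a flow in $\re^m$ with $m\ge2$ need not preserve any fixed order.
\end{remark}

\section{Finite-time Consensus Under a Designed Switching Interaction Graph}
\label{sec:main}

In this section, the agents are made to act as the machine of
Section~\ref{sec:tool}. Finite-time convergence enters only through the next
lemma.

\begin{lemma}\label{lem:copy}
Let $0<D\le\infty$ and
\begin{equation}\label{eq:gain}
I(D)<\infty,\qquad \beta\ge I(D)\,(\gamma+1/\tau).
\end{equation}
Consider a trajectory of \eqref{eq:agent} and \eqref{eq:alg} with spread at
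most $D$. If $i$ is active on interval $k$ and neither $i$ nor $s(i)$ is
faulty there, then $r_i(t_k)=r_{s(i)}(t_k)$. If the two states are equal at
$t_{k-1}$, they are equal on the whole interval.
\end{lemma}
\begin{pf}
The distance $y=\norm{r_i-r_{s(i)}}$ satisfies
$\dot y\le\gamma y-\beta\omega(y)$ almost everywhere on $\{y>0\}$. Since
$\omega$ is nondecreasing, $y\le I(D)\omega(y)$. Hence
$\dot y\le-I(D)\omega(y)/\tau$. So $I(y)$, which starts at no more than
$I(D)$, decreases at a rate of at least $I(D)/\tau$ whenever it is positive.
\end{pf}

\begin{theorem}\label{th:main}
There is an absolute constant $c$, and for each $\delta\in(0,1)$ there are
$\epsilon^\star>0$ and $n_0$ depending only on $\delta$, such that the
following holds. Let $\Gcal$ be a connected graph with $n\ge n_0$ agents and
diameter $d$, and let $H$ be an integer with $n\le H\le\exp(n^{1/c})$. There
is a schedule of range $28$, depending only on $\Gcal$ and $H$, for which
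any $\epsilon^\star$-sparse fault set has the following property with
probability at least $1-1/H$.

For all $m$, all $\phi$ satisfying \eqref{eq:lip}, all $\omega,D,\beta$
satisfying \eqref{eq:gain}, and every trajectory of \eqref{eq:agent} and
\eqref{eq:alg} with spread at most $D$, there is a solution $r^\star$ of
$\dot r=\phi(t,r)$ such that
\begin{equation}\label{eq:goal}
|\{i:r_i(t)\ne r^\star(t)\}|\le\delta n
\end{equation}
whenever $d(\ln H)^c\tau\le t\le H\tau$. If all initial states are equal,
then \eqref{eq:goal} holds on $[0,H\tau]$ with $r^\star(0)=r_1(0)$.
\end{theorem}
\begin{pf}
\textit{Step 1: The agents as a machine.}
Apply Lemma~\ref{lem:tree}(a) to a breadth-first spanning tree of $\Gcal$,
and then Lemma~\ref{lem:tree}(b) with $Q=2$. This gives a ternary tree
$\Gamma_0$ whose cells are groups of two to five agents, with
\[
n/5\le|\Gamma_0|\le n,\qquad h(\Gamma_0)\le6d(1+\log_2n).
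\]
Agents in equal or adjacent cells are at most $2\cdot14=28$ hops apart in
$\Gcal$. Divide each cell $v$ into a nonempty even class and a nonempty odd
class, and fix one representative of each. Let $o(v,k)$ be the
representative whose parity is that of $k$.

A program on $\Gamma_0$ defines a schedule as follows. On interval $k$ the
agents with the parity of $k$ are active. Those in cell $v$ receive the list
$o(v_l,k-1)$, $l=1,2,3$, where $v_1,v_2,v_3$ are the arguments of $v$ at
step $k$.

Let $\Phi_k$ be the flow map of $\dot r=\phi(t,r)$ from time $0$ to $t_k$.
It is a bijection of $\re^m$ by \eqref{eq:lip}. Define
\begin{align*}
\xi_v(k)&=\Phi_k^{-1}\big(r_{o(v,k)}(t_k)\big),\\
\mu_{k+1}(x,y,z)&=\Phi_k^{-1}\big(\med(\Phi_kx,\Phi_ky,\Phi_kz)\big).
\end{align*}
Each $\mu_k$ is a majority operation. For $k\ge1$, put $(v,k)\in F_0$ if an
agent in some cell of $N[v]$ is faulty on interval $k$. Passive nonfaulty
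agents follow the flow. Lemma~\ref{lem:copy} therefore shows that, when
$(v,k)\notin F_0$, equation \eqref{eq:machine} holds and all active agents
of $v$ end the interval at $\Phi_k\xi_v(k)$. So $\xi$ is an execution with
fault set $F_0$. By Lemma~\ref{lem:sparse}(a), $F_0$ is $\epsilon_0$-sparse
with $\epsilon_0=25(\epsilon^\star)^{1/5}$.

\textit{Step 2: The schedule.}
Put $c=2+\log_2(2\Lambda^2)$ and $\kappa=\delta/45$. Let $J$ be the least
integer with $2^J\ge4\ln H$. Then
\begin{equation}\label{eq:J}
(2\Lambda^2)^J\le(8\ln H)^{c-2}.
\end{equation}
Since $n\ge(\ln H)^c$ and $H\ge n\ge n_0$, a large $n_0$ ensures that
\begin{equation}\label{eq:room}
\kappa n(2\Lambda)^{-J}\ge5\ln H .
\end{equation}
In particular $|\Gamma_0|\ge\Lambda^J$, so Theorem~\ref{th:tool} can be
applied $J$ times. It gives trees $\Gamma_{j+1}=\Gamma_j^*$. Let $P_J$ be
the program on $\Gamma_J$ in which the root keeps its value and every other
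cell copies its parent. Theorem~\ref{th:tool} turns it successively into
programs $P_{J-1},\ldots,P_0$. We use the schedule defined by $P_0$.

The theorem also gives fault sets $F_{j+1}=F_j^*$, which depend only on $F$
and the schedule. For each trajectory, it gives an execution at every level
$j$. We write $W_j$ and $f_j$ for the corresponding counts.

\textit{Step 3: The good event.}
Choose $\epsilon^\star$ so that $\Lambda\epsilon_0\le\kappa/(2\Lambda e^2)$,
and put $\kappa_j=\kappa(2\Lambda)^{-j-1}$. By Statement~2, $F_j$ is
$\epsilon_j$-sparse with $\Lambda\epsilon_j=(\Lambda\epsilon_0)^{2^j}$. Since
$2^j\ge j+1$, we obtain $\epsilon_j\le\kappa_je^{-2}$. Also
$\epsilon_J\le e^{-2^J}\le H^{-4}$. Consider the event
\begin{equation}\label{eq:good}
f_J(H)=0,\qquad f_j(H)\le\kappa_jn\quad(0\le j<J).
\end{equation}
By Lemma~\ref{lem:sparse}(b) and \eqref{eq:room}, it fails with probability
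at most $(n+J)(H+1)H^{-4}\le1/H$. Assume \eqref{eq:good} from now on, and
fix a trajectory.

\textit{Step 4: Agreement of the cells.}
Let $w$ be the value of the root of $\Gamma_J$ at time $0$. Put
$K_J=h(\Gamma_J)$ and $K_j=U(K_{j+1}+1)$. Let $\overline W_j$ be the maximum
of $W_j(k)$ over $K_j\le k\le H$, or zero if there is no such $k$. Level $J$
has no faults up to time $H$, so $\overline W_J=0$. Statement~3 gives
$\overline W_j\le\Lambda(\overline W_{j+1}+\kappa_jn)$. Hence
\[
\overline W_0\le\sum_{j<J}\Lambda^{j+1}\kappa_jn\le\kappa n .
\]
Moreover, $K_j+1\le2U(K_{j+1}+1)$. By \eqref{eq:J}, for large $n_0$,
\[
K_0+1\le(2\Lambda^2)^J\big(h(\Gamma_0)+1\big)\le d(\ln H)^c .
\]

\textit{Step 5: Agreement of the agents.}
Let $r^\star$ be the solution with $r^\star(0)=w$, and let
$K_0+2\le k\le H$. Suppose that a cell $v$ satisfies $\xi_v(k-2)=w$, that
all cells of $N[v]$ have value $w$ at time $k-1$, and that $v$ has no fault
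at the times $k-2$, $k-1$, and $k$. By Step~1, both classes of $v$ are on
$r^\star$ at $t_{k-1}$, and so are all the agents on their lists. By
Lemma~\ref{lem:copy}, all agents of $v$ stay on $r^\star$ throughout
$[t_{k-1},t_k]$. At most $6\overline W_0+3f_0(H)\le9\kappa n$ cells violate
these conditions. They contain at most $45\kappa n=\delta n$ agents, which
proves \eqref{eq:goal}.

Finally, let all initial states be equal. Then the execution at every level
starts at $r_1(0)$. Thus $w=r_1(0)$ and $W_J=0$ on $[0,H]$. Using both parts
of Statement~3, the bound on $\overline W_0$ holds with every $K_j$ replaced
by $0$. The preceding paragraph then applies to all $1\le k\le H$, with the
conditions at times $\le0$ omitted.
\end{pf}

\begin{remark}
If $I(\infty)<\infty$, one may take $D=\infty$, and then neither the initial
states nor the faulty motions need to be bounded. If $H$ is a fixed power of
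$n$, the settling time is $d\tau$ times a power of $\ln n$. The factor $d$
cannot be removed in general. Under \eqref{eq:alg}, information travels at
most $28$ hops per interval, so a path whose halves start at different
states needs a number of intervals proportional to $d$.
\end{remark}

\section{Consensus Without Finite-time Convergence}\label{sec:converse}

We now show that the integrability of $1/\omega$ cannot be dropped. Without
it, an agent that has been pushed upward stays slightly above the common
trajectory. After a while all the agents of a region carry such a residue,
and the inherent dynamics amplify it.

Until the end of the proof of Theorem~\ref{th:nogo}, let $m=1$,
$\phi(t,r)=\gamma\sin r$, and $r_i(0)=0$ for all $i$. Put
$\lambda=\gamma+2/\tau$. A faulty agent \emph{waits} if $\dot r_i=0$,
\emph{pushes up} if $\dot r_i=\lambda(\pi-r_i)$, and \emph{pushes down} if
$\dot r_i=-\lambda(\pi+r_i)$. Only these three behaviors will be used. Under
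\eqref{eq:class}, every nonfaulty agent satisfies
\begin{equation}\label{eq:lower}
\dot r_j\ge\gamma\sin r_j
-\beta\,\omega\Big(r_j-\min_{l\in\Bcal(j,\rho)}r_l\Big),
\end{equation}
together with the mirror inequality. An agent that pushes up also satisfies
\eqref{eq:lower} while $r_j\le1$. Gronwall's inequality applied to
$\max_jr_j$ and $\min_jr_j$ shows that all states remain in $[-\pi,\pi]$,
and that they remain zero as long as all faulty agents wait.

\begin{lemma}\label{lem:barrier}
For $T,\eta>0$ there is an integer $R=R(T,\eta)$, which also depends on
$\omega,\beta,\gamma,\rho$ but not on the graph, with the following
property. Suppose that $r_j(s)\ge y_0$ for all $j\in\Bcal(i,R)$, where
$0\le y_0\le1$, and that all faulty agents of $\Bcal(i,R)$ push up during
$[s,s+T]$. Then
\[
r_i(t)\ge\min\{1,y_0e^{\gamma(t-s)/2}\}-\eta,\qquad s\le t\le s+T.
\]
\end{lemma}
\begin{pf}
The function $y(t)=\min\{1,y_0e^{\gamma(t-s)/2}\}$ satisfies
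$\dot y\le\gamma\sin y$. Put $a=\eta e^{-2\gamma T}$, and choose $R$ so that
$\beta\omega(5\rho e^{2\gamma T}/R)\le\gamma a$. Define
\[
b_j(t)=y(t)-e^{2\gamma(t-s)}\big(a+5\dist(i,j)/R\big)
\]
and $g=\max_j(b_j-r_j)$. Outside $\Bcal(i,R)$ we have $b_j<-\pi\le r_j$.
Hence $g(s)<0$.

Suppose that $g(t)>0$ and that $j$ attains the maximum. Then
$j\in\Bcal(i,R)$ and $r_j<1$. For $l\in\Bcal(j,\rho)$ we have
$r_j-r_l\le b_j-b_l\le5\rho e^{2\gamma T}/R$. By \eqref{eq:lower},
\[
\dot r_j\ge\gamma\sin y-\gamma(y-b_j)-\gamma g-\gamma a .
\]
On the other hand, $\dot b_j\le\gamma\sin y-2\gamma(y-b_j)$ and
$y-b_j\ge a$. So $\dot g\le\gamma g$ almost everywhere on $\{g>0\}$, and $g$
never becomes positive. Thus $r_i\ge b_i\ge y-\eta$.
\end{pf}

\begin{theorem}\label{th:nogo}
Assume that $I(1)=\infty$. Fix $\beta$, $\rho$, $\Delta$, and
$\epsilon,\delta\in(0,1)$, and let the faults be independent with
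probability $\epsilon$. There are integers $R^\star$ and $k^\star$,
independent of the graph, with the following property. Let $\Gcal$ have
degrees at most $\Delta$, let $A^+$ and $A^-$ be sets of agents at distance
greater than $2R^\star$, and let $k\ge k^\star$. Let the faulty agents wait
until $t_{k-k^\star}$. From then on, let those within distance $R^\star$ of
$A^+$ push up and all others push down.

Then, with probability at least $1-\delta$, every trajectory of every
algorithm \eqref{eq:class} with gain $\beta$ and range $\rho$ satisfies
$r_i(t_k)\ge1/2$ for all but $\delta|A^+|$ agents of $A^+$, and
$r_i(t_k)\le-1/2$ for all but $\delta|A^-|$ agents of $A^-$.
\end{theorem}
\begin{pf}
All states are zero at $t_{k-k^\star}$, so we measure time from that
instant.

\textit{Step 1: Constants.}
Choose an integer $\ell$ with
$(1-\epsilon)^\ell\le1/(2\Delta^{\rho+1})$. Since $I(1)=\infty$, there is a
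$\nu\in(0,1/2)$ with
\begin{equation}\label{eq:osgood}
\int_{2\nu}^1\frac{ds}{\omega(s)}>2\beta\ell\tau .
\end{equation}
Let $T_2\ge(2/\gamma)\ln(1/\nu)$ be a multiple of $\tau$, and let
$R_2=R(T_2,1/2)$. Choose an integer $N\ge2$ with
$\Delta^{R_2+1}2^{-N}\le\delta^2/2$. Put
\begin{gather*}
T_1=(N+1)\ell\tau,\qquad k^\star=(T_1+T_2)/\tau,\\
R^\star=R_2+\rho N+R(T_1,\nu).
\end{gather*}
Fix $i\in A^+$ and $j\in\Bcal(i,R_2)$. Lemma~\ref{lem:barrier} with $y_0=0$
gives
\begin{equation}\label{eq:floor}
r_l(t)\ge-\nu,\qquad l\in\Bcal(j,\rho N),\quad 0\le t\le T_1 .
\end{equation}

\textit{Step 2: A fault leaves a residue.}
For $0\le b\le N$, call $[b\ell\tau,(b+1)\ell\tau]$ \emph{stage $b$}. For
$b\ge1$, call $(l,b)$ \emph{open} if agent $l$ has no fault in stage $b-1$,
and \emph{closed} otherwise. The pairs are open independently, each with
probability $(1-\epsilon)^\ell$.

Let $(l,b)$ be closed, with $l\in\Bcal(j,\rho(N-1))$. At the end of a faulty
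interval in stage $b-1$ we have $r_l\ge\pi-2\pi e^{-2}>1$. By
\eqref{eq:lower} and \eqref{eq:floor},
$\dot r_l\ge-\beta\omega(r_l+\nu)$ while $\nu\le r_l\le1$. By
\eqref{eq:osgood}, a descent from $1$ to $\nu$ takes longer than two stages.
Hence $r_l>\nu$ throughout stage $b$.

\textit{Step 3: The agents below $\nu$ die out.}
A \emph{chain} is a sequence of distinct open pairs in which $(l,b)$ is
followed either by $(l,b-1)$ or by $(l',b)$ with $l'\in\Bcal(l,\rho)$. Each
pair has at most $\Delta^{\rho+1}$ possible successors. The probability that
a chain of $N$ pairs starts at $(j,N)$ is therefore at most $2^{-N}$.

Suppose that no such chain exists. We claim that $r_j(T_1)\ge\nu$. If
$(j,N)$ is closed, this follows from Step~2. Otherwise let $Z_b$ be the set
of agents $l$ such that a chain leads from $(j,N)$ to $(l,b)$. All these
chains have fewer than $N$ pairs. So $Z_1$ is empty and
$Z_b\subseteq\Bcal(j,\rho(N-2))$.

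We show by induction on $b$ that the agents of $Z_b$ stay at or above $\nu$
during stage $b$. Let $b\ge2$ and $l\in Z_b$. Either $(l,b-1)$ is closed or
$l\in Z_{b-1}$. In both cases $r_l\ge\nu$ when stage $b$ begins. Every agent
$l'\notin Z_b$ within distance $\rho$ of $Z_b$ has $(l',b)$ closed, and so
stays above $\nu$ during the stage. Let $g=\min_{l\in Z_b}r_l$. When
$0<g<\nu$, an agent attaining this minimum has no lower agent within range,
and \eqref{eq:lower} gives $\dot g\ge0$. Hence $g$ cannot fall below $\nu$.
Since $j\in Z_N$, the claim follows.

\textit{Step 4: Amplification.}
Except on an event of probability at most $\delta^2/2$ that depends only on
the fault set, Step~3 applies to every $j\in\Bcal(i,R_2)$.
Lemma~\ref{lem:barrier} with $y_0=\nu$ then gives $r_i(T_1+T_2)\ge1/2$. By
Markov's inequality, more than $\delta|A^+|$ agents of $A^+$ are exceptional
with probability at most $\delta/2$. All faulty agents within distance
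$R^\star$ of $A^-$ push down, so the mirror argument applies to $A^-$.
\end{pf}

\begin{remark}
The proof uses the algorithm only through \eqref{eq:lower} and its mirror
image. The weights may therefore depend on $\phi$, on the history of all
the agents, and on the whole fault set. Memory, communication, and perfect
fault detection do not help. The theorem extends to $m>1$ by letting $\phi$
and the faults act along the first axis. The maximum of any other coordinate
cannot increase under \eqref{eq:class}, and its minimum cannot decrease, so
these coordinates remain zero.
\end{remark}

Theorem~\ref{th:nogo} needs two large sets that are far apart. When no such
sets exist, every coupling law achieves approximate consensus.

\begin{theorem}\label{th:expander}
Let $\Fam$ be a concentrated family with degrees at most $\Delta$. Let
$\omega$ be any coupling law, and fix $m$, $D<\infty$, and $\theta>0$. There
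are $\beta,\kappa>0$ such that the following holds on every $\Gcal\in\Fam$
for the algorithm
\[
u_i=\frac\beta\Delta\sum_{j:\,\dist(i,j)=1}\psi(r_j-r_i).
\]
If the fault set is $\kappa e^{-2}$-sparse, then with probability at least
$1-He^{-\kappa n}$, every trajectory with spread at most $D$, for every
$\phi$ satisfying \eqref{eq:lip}, has $V\le\theta$ on $[\tau,H\tau]$.
\end{theorem}
\begin{pf}
Let $E=\frac1n\sum\norm{r_i-r_j}\,\omega(\norm{r_i-r_j})$, where the sum is
over the edges of $\Gcal$.

\textit{Step 1: There is an $E_0>0$, independent of $\Gcal$, such that
$V\ge\theta/3$ implies $E\ge E_0$.}
Put $\sigma=\sqrt{\theta/3}$. If $V\ge\sigma^2$, at least a fraction
$\sigma^2/D^2$ of the ordered pairs have $\norm{r_i-r_j}\ge\sigma$. Divide
the agents into $L=L(m,D,\sigma)$ classes, each with states of diameter at
most $\sigma/3$. Some ordered pair of classes $A,A'$ contains at least
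$2\delta n^2$ of these pairs, where $2\delta=\sigma^2/(DL)^2$. Both classes
then have at least $2\delta n$ agents, and their states are at least
$\sigma/3$ apart.

Let $R\ge1$ correspond to $\delta$ in the definition of concentration. At
least $\delta n$ agents of $A$ are within distance $R$ of $A'$. The ball of
radius $R$ around each of them contains an edge with
$\norm{r_i-r_j}\ge\sigma'$, where $\sigma'=\sigma/(3R)$. An edge is counted
at most $\Delta^{R+1}$ times. So
$E_0=\delta\Delta^{-R-1}\sigma'\omega(\sigma')$ will do.

\textit{Step 2: Decay.}
Choose $\kappa\le1/2$ with $\kappa D^2\le\theta/3$ and
$4\kappa\Delta D\omega(D)\le E_0$. Put
$\beta=2\Delta D^2(\gamma+1/\tau)/E_0$. By Lemma~\ref{lem:sparse}(b), with
the stated probability each of the first $H$ intervals has at most
$\kappa n$ faulty agents. On one such interval, let $S$ be the set of
nonfaulty agents and $\bar r$ their mean state, and put
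$V_S=|S|n^{-2}\sum_{i\in S}\norm{r_i-\bar r}^2$. This is the part of $V$
that comes from pairs in $S$, so $V_S\le V\le V_S+\theta/3$. At most
$\kappa n\Delta$ edges have an end outside $S$. Hence
\[
\dot V_S\le2\gamma V_S-\frac{2|S|\beta}{n\Delta}
\big(E-2\kappa\Delta D\omega(D)\big).
\]
Since $V_S\le D^2/2$, Step~1 gives $\dot V_S\le-D^2/\tau$ whenever
$V_S\ge\theta/3$. So every interval ends with $V_S\le\theta/3$ and
$V\le2\theta/3$. Throughout the next interval, with its own set $S$, we then
have $V_S\le2\theta/3$ and $V\le\theta$.
\end{pf}

The three theorems combine into a classification. Fix $m$, $\gamma$, $\tau$,
and $2\pi\le D<\infty$. Call a pair $(\omega,\Fam)$ \emph{fault tolerant} if
for each $\theta>0$ there are $\beta$, $\rho$, and $\epsilon\in(0,1)$ with
the following property. Every sufficiently large $\Gcal\in\Fam$ has an
algorithm \eqref{eq:class} for which, under independent faults of
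probability $\epsilon$, with probability at least $1/2$, all trajectories of
spread at most $D$, for all $\phi$ satisfying \eqref{eq:lip}, have
$V\le\theta$ on $[n^2\tau,n^3\tau]$.

\begin{corollary}\label{co:dichotomy}
Let $\Fam$ be an infinite family of connected graphs with bounded degrees.
Then $(\omega,\Fam)$ is fault tolerant if and only if
$\int_0^1ds/\omega(s)<\infty$ or $\Fam$ is concentrated.
\end{corollary}
\begin{pf}
If the integral is finite, apply Theorem~\ref{th:main} with $H=n^3$. For
large $n$ the settling time is below $n^2\tau$, and \eqref{eq:goal} implies
$V\le\delta D^2$. If $\Fam$ is concentrated, apply
Theorem~\ref{th:expander}.

Otherwise, for some $\delta_0>0$, the family contains graphs with two sets
of at least $\delta_0n$ agents at arbitrarily large distance. Given any
$\beta,\rho,\epsilon$, apply Theorem~\ref{th:nogo} to such a graph with
$\delta=1/4$ and $k=n^2$. The spread is at most $2\pi$, and
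$V(n^2\tau)\ge9\delta_0^2/16$ with probability at least $3/4$. So the
definition fails for $\theta=\delta_0^2/2$.
\end{pf}

\section{An Example}\label{sec:example}

We evaluate the conditions, by calculation and without simulation, for the
data of the example in \cite{CaoRen13}. There $\phi(t,r)=\sin r$,
$\tau=0.5$, and $\omega(s)$ equals $s^{0.8}$ for $s<1$ and $s$ for $s\ge1$.
If the initial states and the faulty motions stay in $[-\pi,\pi]$, so do all
the states. Since $I(2\pi)=5+\ln(2\pi)<7$, condition \eqref{eq:gain} holds
with $\beta=21$ on every graph. If the exponent $0.8$ is replaced by $1$,
Theorem~\ref{th:nogo} shows that no fixed gain and range maintain consensus
on long paths or large grids, at any positive fault rate.

For $\omega(s)=s^{1/2}+s^{3/2}$ we have $I(\infty)=\pi$. The gain $\beta=10$
then suffices for every $1$-Lipschitz vector field in every dimension, with
no bound on the states or the faults. Finally, if $\omega(s)=s\ln^p(1/s)$
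near zero, the family of paths is fault tolerant exactly when $p>1$. For
$p=1$ two coupled agents approach each other doubly exponentially fast, and
this is still not enough.

\section{Conclusion}\label{sec:conclusion}

We studied identical agents with unknown Lipschitz dynamics under a constant
rate of random transient faults. With finite-time coupling and a designed
switching schedule, almost all agents reach and keep exact consensus on
every large connected graph, with a gain that does not depend on the graph.
With any other attractive coupling law of fixed gain and range, a
bounded-degree family needs a form of expansion even for approximate
consensus. The constants $\epsilon^\star$, $n_0$, and $c$ in the positive
result are far from practical, and persistent noise and model mismatch are
not covered. Whether the offline schedule can be replaced on arbitrary
graphs by one that the agents organize themselves is left open.

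\end{document}
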